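# The optimal remainder in multipoint Wasserstein-2 bounds for ODEs with uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how accurately the joint distributions of a random vector field at $m$ points determine the distribution of the solution to the associated ordinary differential equation (ODE). For $m=1$, Xia and Shen proved a Wasserstein-2 ($W_2$) bound with an additive remainder. We consider a fixed initial condition, a unit time interval, and time-dependent fields on $\mathbb R^n$ that are bounded together with their derivatives up to order $r\ge1$. Suppose that the $m$-point distributions of two fields agree to within $e^{-s}$, where $s$ is at least a large multiple of $\log m$. We find the largest possible distance between the solution distributions, up to constants if $n\neq2r$ and up to a squared logarithm if $n=2r$. For Lipschitz fields and $n\ge3$, it has order
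$$m^{-2}+m^{-3/2}s^{-1/2}+m^{-1/n}s^{-3+1/n}.$$
In particular, no finite $m$ removes the remainder, and its smallest order requires a multiplicative constant exponential in $m$.

## 1 Introduction

Differential equations with random right-hand sides describe uncertain dynamics in uncertainty quantification and in fluid mechanics. Two such models are usually compared at a few points at a time. For example, Wasserstein distances between one- and two-point distributions serve as error metrics for statistical solutions of fluid equations [4]. Relating statistics at fixed points to statistics along trajectories is a classical difficulty [3].

Xia and Shen [1] met this difficulty when applying their local squared $W_2$ method to the ODEs
$$
\frac{dy}{dt}=g(y,t,\omega),\qquad \frac{d\hat y}{dt}=\hat g(\hat y,t,\hat\omega),\qquad y(0)=\hat y(0)=y_0\in\mathbb R^n, \tag{1}
$$
where $\omega,\hat\omega$ are latent random variables. Let $\mu,\hat\mu$ be the distributions of the solutions at a given time, and let $\eta_z,\hat\eta_z$ be those of the fields at $z=(y,t)$. For Lipschitz fields, the proposition in [1, Supplement S6] states that
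$$
W_2(\mu,\hat\mu)\le C_0\sup_zW_2^2(\eta_z,\hat\eta_z)+C_1. \tag{2}
$$
This inequality connects their training loss to the error in the reconstructed field, but it says nothing about errors below $C_1$. A later bound [2] uses the distance between the latent distributions instead. It requires both fields to have the same parametric form.

In this work, we ask how far Eq. (2) can be improved when the fields are compared jointly at $m$ points. The closest earlier ideas come from complexity theory. For random bit strings, agreement of $m$-bit marginals is dual to polynomial approximation [5], and approximate agreement involves a trade-off between the degree and the coefficient size [6,7]. Quantum query algorithms produce low-degree polynomials [8]. Kacewicz's quantum ODE solver [9], whose error exponent is arbitrarily close to $r+1$, therefore suggests the exponent for exactly matching distributions. The threshold $n=2r$ already occurs in Monte Carlo parametric integration [10]. We know of no earlier sharp bound for ODEs under approximate matching, which is our main subject.

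Our contributions, for bounded fields of smoothness $r$ and a fixed initial condition, are: i) we construct fields whose $m$-point distributions nearly agree but whose solutions are separated, by hiding a displacement in a randomly placed tube; ii) for discrepancies below a fixed power of $1/m$, we prove that these examples are optimal up to constants when $n\ne2r$, and up to a squared logarithm otherwise; and iii) we deduce the corresponding trade-off between $C_0$ and $C_1$.

## 2 Results

### 2.1 The multipoint $W_2$ bound

Fix integers $n,r\ge1$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The constants $c,C,A$, and those implicit in $\asymp$, depend only on $n$ and $r$.

Let $\mathcal G_r$ consist of the maps $g:\mathbb R^n\times[0,1]\to\mathbb R^n$ such that $\|D^kg\|\le1$ for $0\le k<r$ and $D^{r-1}g$ is 1-Lipschitz. Here $D$ acts on $(y,t)$. Thus $\mathcal G_1$ is the class of 1-Lipschitz fields bounded by 1.

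**Assumption 2.1.** Both random fields in Eq. (1) belong to $\mathcal G_r$ almost surely. The initial condition is $y_0=0$, and $\mu,\hat\mu$ are the distributions of $y(1),\hat y(1)$.

For $\mathbf z=(z_1,\dots,z_m)\in(\mathbb R^n\times[0,1])^m$, let $\eta_{\mathbf z}$ be the distribution of $(g(z_i,\omega))_{i\le m}$ in $\mathbb R^{mn}$. Define $\hat\eta_{\mathbf z}$ likewise, and set
$$
\varepsilon_m:=\sup_{\mathbf z}W_2(\eta_{\mathbf z},\hat\eta_{\mathbf z}).
$$
The rate in our main theorem is
$$
R(m,s):=m^{-r-1}+s^{-\frac12}m^{-r-\frac12}+s^{-\frac12}\big(ms^{n(r+1)}\big)^{-\frac{r+1/2}{n+1}}+s^{-1}\big(ms^{n(r+1)-1}\big)^{-\frac rn}. \tag{3}
$$
We also put $L(q):=1$ if $n\ne2r$, and $L(q):=\log(2+q)$ if $n=2r$.

**Theorem 2.2.** There are $c,C,A>0$ such that the following hold for all $m\ge2$ and $s\ge A\log m$.

(a) Some pair of fields satisfying Assumption 2.1 has $\varepsilon_m\le e^{-s}$ and
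$$W_2(\mu,\hat\mu)\ge cR(m,s).$$

(b) Every pair satisfying Assumption 2.1 and $\varepsilon_m\le e^{-s}$ has
$$W_2(\mu,\hat\mu)\le C\,L(m/s)^2R(m,s).$$

Moreover, for every $m\ge1$, some pair satisfying Assumption 2.1 has $\varepsilon_m=0$ and $W_2(\mu,\hat\mu)\ge cm^{-r-1}$.

The lower bounds are proved in Supplement S1, and the upper bound in Supplements S2–S4. By translation and rescaling of time, part (b) also holds for every fixed $y_0$ and every time $t\le1$.

### 2.2 The trade-off between the two constants

Let $C_1^*(m,C_0)$ be the smallest $C_1$ such that
$$
W_2(\mu,\hat\mu)\le C_0\,\varepsilon_m^2+C_1 \tag{4}
$$
for all pairs satisfying Assumption 2.1. The case $m=1$ is Eq. (2). The last assertion of Theorem 2.2 gives $C_1^*(m,C_0)\ge cm^{-r-1}$ for every $C_0$.

**Corollary 2.3.** There is $A'=A'(n,r)$ such that, for $m\ge2$ and $s:=\log C_0\ge A'\log m$,
$$
cR(m,s)\le C_1^*(m,C_0)\le C\,L(m/s)^2R(m,s).
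$$

*Proof.* The pair in Theorem 2.2(a) has $C_0\varepsilon_m^2\le m^{-A'}$. For large $A'$, this is at most half of its lower bound $cR(m,s)$. Conversely, if $\varepsilon_m>e^{-s/3}$, then $C_0\varepsilon_m^2\ge4$, whereas $W_2(\mu,\hat\mu)\le2$. Otherwise, part (b) applies with $s/3$ in place of $s$. ∎

The proof in [1] estimates $W_2^2(\mu,\hat\mu)$. If the left side of Eq. (4) is squared, the same argument gives the squares of the bounds in Corollary 2.3.

The second term of Eq. (3) shows that a remainder $O(m^{-r-1})$ requires $\log C_0$ to be at least of order $m$. This order suffices in every dimension, including $n=2r$.

### 2.3 Lipschitz fields

For $r=1$, the regularity assumed in [1], the worst-case distance $W_2(\mu,\hat\mu)$ has the following orders as $m\to\infty$. Here $a\ge A$ and $0<\alpha\le1$ are fixed, and the constants may depend on them.

| Bound on $\varepsilon_m$ | $n=1$ | $n\ge3$ |
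|---|---|---|
| $m^{-a}$ | $m^{-3/4}(\log m)^{-2}$ | $m^{-1/n}(\log m)^{-3+1/n}$ |
| $\exp(-m^\alpha)$ | $m^{-\min\{\frac34+2\alpha,\ \frac{3+\alpha}2\}}$ | $m^{-\min\{\frac1n+(3-\frac1n)\alpha,\ \frac{3+\alpha}2\}}$ |
| $0$ | $m^{-2}$ | $m^{-2}$ |

Exact matching gives an exponent independent of the dimension, while matching to any polynomial accuracy does not. In dimension four, for example, the exponent falls from $2$ to $1/4$.

## 3 Discussion

We have determined how far the remainder in Eq. (2) can be reduced by comparing more points and by enlarging $C_0$. For the reconstruction of ODEs, the examples show that agreement of fixed-point statistics of the field cannot replace a loss computed on the solutions. The upper bound quantifies what such agreement does guarantee.

Several questions remain. For $n=2r$, our bounds differ by the factor $\log^2(2+m/s)$. For discrepancies larger than $m^{-A}$, we have not determined the order. Our examples depend on time and are built around one initial condition, so autonomous fields, or losses averaged over a diffuse initial distribution, may admit better bounds. The results concern the distributions themselves and do not address their estimation from samples.

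## 4 Methods

### 4.1 Fields with a hidden displacement

Fix a smooth $\beta:[0,1]\to[0,1]$ that vanishes near the endpoints and equals 1 on $[1/3,2/3]$. Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals 1 for $\|y\|\le1$ and vanishes for $\|y\|\ge2$. Let $c_0>0$ be small.

Take integers $T,K\ge1$ and $0<h\le1/(TK)$, and put $\rho=T^{-r-1}$. Let $u_1,\dots,u_T$ be independent and uniform on $[0,1]^n$. Define a random path by
$$
a(t):=c_0\rho\,\beta(Tt-j+1)\,u_j,\qquad t\in[(j-1)/T,\,j/T].
$$
Divide the middle third of the $j$th interval into $K$ equal cells. Let $\beta_{jk}$ be the copy of $\beta$ rescaled to the $k$th cell and extended by zero. For bits $\xi_{jk}\in\{0,1\}$, define
$$
g_{u,\xi}(y,t):=a'(t)+c_0h^r\,\chi\Big(\frac{y-a(t)}h\Big)\sum_{j,k}\xi_{jk}\beta_{jk}(t)\,e_1. \tag{5}
$$

Let the bits be independent and fair, and independent of $u$. Write $S=\sum\xi_{jk}$ and $D=\lfloor\sqrt K\rfloor$. We obtain $g$ by conditioning on $S\equiv0\pmod{2D}$, and $\hat g$ by conditioning on $S\equiv D\pmod{2D}$.

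**Proposition 4.1.** For sufficiently small $c_0=c_0(n,r)$, these fields satisfy Assumption 2.1, and
$$
W_2(\mu,\hat\mu)\ge\frac{c\,h^r}{T\sqrt K}. \tag{6}
$$
If, in addition,
$$
m\min\Big\{1,\Big(\frac{4h}{c_0\rho}\Big)^n\Big\}\le\frac{TK}4, \tag{7}
$$
then $\varepsilon_m^2\le20m\sqrt K\,e^{-T/8}$.

The proof is in Supplement S1. The solution follows the tube around $a$ and collects every bit. Points chosen in advance miss at least half of the bits, except with probability $e^{-T/8}$.

### 4.2 Procedures with a public record

For the upper bound, we construct an idealized solver whose output distribution depends stably on the $m$-point distributions. Fix $m$ and put $\kappa=m^{-r-3}$.

For an integer $N\ge1$, let $\Theta_N\in[-\pi,\pi]$ have the Jackson density, proportional to $(\sin(N\theta/2)/\sin(\theta/2))^4$. This density is an even trigonometric polynomial of degree at most $2N$, and $\mathbb E\Theta_N^2\le C/N^2$ [13, Ch. 7].

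**Definition 4.2.** A *procedure* runs on a deterministic field $g\in\mathcal G_r$. Part of its memory is a *public record*, and the rest is *private*. It performs a bounded number of the following operations, with the next operation determined by the public record.

1. **Compute.** Store privately a measurable function of the memory and fresh randomness. Alternatively, draw a public random variable whose conditional distribution depends only on the public record. The cost is $(0,0)$.
2. **Evaluate.** At a point $z$ determined by the public record, store privately $g(z)+\kappa V$, where $V$ is fresh and uniform on $[-1,1]^n$. The cost is $(1,0)$.
3. **Publish.** Append to the public record an element of $\{1,\dots,M\}$ computed from the memory. The cost is $(0,\log M)$.
4. **Average.** Specify $N$ and a subprocedure of cost $(Q,b)$ that uses operations 1–3 and has output in $[-1,1]$. Let $p$ be its expected output, given $g$ and the current memory. Store privately $\cos(\arccos p+\Theta_N)$, with a fresh $\Theta_N$. The cost is $(2NQ,\,2Nb+4N)$.

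Costs add componentwise, and a cost bound must hold for every value of the public record. The *error* of an estimate means its root mean square error, conditional on the initial memory and uniformly over $g\in\mathcal G_r$.

Operation 4 estimates $p$ with error $C/N$. It is a polynomial counterpart of quantum amplitude estimation [11], although we use no result about quantum computation.

**Proposition 4.3.** Suppose that a procedure of cost at most $(m,b)$ estimates $y(1)$ with error at most $\delta$, and that its output lies in the unit ball. Under Assumption 2.1,
$$
W_2(\mu,\hat\mu)\le2\delta+2\big(e^b\sqrt{mn}\,\varepsilon_m/\kappa\big)^{1/2}. \tag{8}
$$

**Proposition 4.4.** There is $T_0=T_0(n,r)$ with the following property. Let $q\ge1$ and $T\ge T_0$ be powers of two with $qT\le m$. Then a procedure of cost at most $C(qT,\,T+\log q)$, with output in the unit ball, estimates $y(1)$ with error at most $C\,L(q)^2R(qT,T)$.

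Proposition 4.3 is proved in Supplement S2, and Proposition 4.4 in Supplements S3 and S4. The solver adapts multilevel Monte Carlo integration [10] and multilevel Picard iteration [12]. It keeps its accurate trajectory private, since publishing it would cost too much. It publishes a surrounding tube of radius $T^{-r-1}$, the same scale as in Subsection 4.1.

## S1 Proof of the lower bounds

### Proof of Proposition 4.1

For $0\le k\le r$, we have $\|a^{(k+1)}\|\le Cc_0T^{k-r}$. Each cell has length at least $h/3$, and $a$ is constant on it. The $k$th derivative of the second term in Eq. (5) is therefore at most $Cc_0h^{r-k}$. Hence $g_{u,\xi}\in\mathcal G_r$ for small $c_0$.

The curve
$$
y(t)=a(t)+c_0h^r\int_0^t\sum_{j,k}\xi_{jk}\beta_{jk}(v)\,dv\;e_1
$$
stays within $h$ of $a(t)$. The cutoff equals 1 along it, so it solves the ODE. Thus
$$
y(1)=\frac{c_0h^r\int\beta}{3TK}\,S\,e_1.
$$
Values of $S$ in the two residue classes differ by at least $D\ge\sqrt K/2$. This proves Eq. (6).

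Next, fix $m$ points. Call the bit $\xi_{jk}$ *exposed* if one of these points $(y,t)$ has $t$ in the interior of its cell and $\|y-c_0\rho u_j\|<2h$. The field values at the $m$ points are determined by $u$ and the exposed bits.

Each point exposes at most one bit, and it does so with probability at most $\min\{1,(4h/(c_0\rho))^n\}$. Let $F_j\in[0,1]$ be the fraction of exposed bits in the $j$th interval. The $F_j$ are independent, and Eq. (7) gives $\mathbb E\sum F_j\le T/4$. By Hoeffding's inequality, at least $TK/2$ bits are unexposed, except with probability $e^{-T/8}$.

Let $S'$ be a sum of $U\ge TK/2$ independent fair bits. Fourier inversion modulo $2D$ gives, for every residue $v$,
$$
\big|2D\,\mathbb P(S'\equiv v)-1\big|\le\sum_{l=1}^{2D-1}\Big|\cos\frac{\pi l}{2D}\Big|^U\le2De^{-\pi^2U/(8D^2)}\le2De^{-T/2}=:\vartheta.
$$
Fix $u$ with at least $TK/2$ unexposed bits. Apply this estimate to their sum and to the sum of all bits. By Bayes' formula, under either conditioning the exposed bits have density at least $(1-\vartheta)/(1+\vartheta)\ge1-2\vartheta$ relative to the uniform distribution. Their two distributions are therefore within $2\vartheta$ in total variation. Consequently,
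$$
\mathrm{TV}(\eta_{\mathbf z},\hat\eta_{\mathbf z})\le e^{-T/8}+2\vartheta\le5\sqrt K\,e^{-T/8}.
$$
Both distributions lie in a ball of radius $\sqrt m$, so $W_2^2\le4m\,\mathrm{TV}$. ∎

### Proof of Theorem 2.2(a) and of the last assertion

First take $T=m+1$, $K=1$ and $h=1/T$. At least one bit is always unexposed. Since $D=1$, the exposed bits are uniform under both conditionings. Hence $\varepsilon_m=0$, and Eq. (6) gives $W_2(\mu,\hat\mu)\ge cm^{-r-1}$. This proves the last assertion. It also proves (a) for $s\ge m$, where the first term of Eq. (3) is the largest.

Now let $\log m\le s\le m$, and take $T=\lceil Bs\rceil$ for a large constant $B$. Each of the following choices satisfies $h\le1/(TK)$ and Eq. (7).

*Second term.* Take $K=\lceil4m/s\rceil$ and $h=1/(TK)$. Then $m\le TK/4$, and the bound in Eq. (6) has order $s^{-1/2}m^{-r-1/2}$.

*Third term.* Put $h_1=(\rho^n/m)^{1/(n+1)}$, which is at most $1/T$. Take $K=\lceil16/(c_0Th_1)\rceil$ and $h=1/(TK)$. Then $c_0h_1/32\le h\le c_0h_1/16$, so
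$$
m\Big(\frac{4h}{c_0\rho}\Big)^n\le\frac{1}{4^nh_1}\le\frac{TK}4.
$$
The bound in Eq. (6) has order $T^{-1/2}h_1^{r+1/2}$, which is the order of the third term.

*Fourth term.* Take $K=1$ and $h=\frac{c_0}4\rho\,(s/(4m))^{1/n}$. The left side of Eq. (7) is $s/4$. The bound in Eq. (6) has order $T^{-1}\rho^r(s/m)^{r/n}$, which is the order of the fourth term.

In all three cases $K\le C(mT)^C$, with $C$ independent of $B$. Since $2\le m\le e^s$, a sufficiently large $B=B(n,r)$ gives $20m\sqrt Ke^{-T/8}\le e^{-2s}$. Choosing the example for the largest term of Eq. (3) completes the proof. ∎

## S2 Proof of Proposition 4.3

Let $P_g$ be the output distribution of the procedure. We represent it by a signed-weight simulation whose evaluation points do not depend on $g$. The weight starts at 1.

**Replacing operation 4.** Put $\alpha=\arccos p$ and $a_k=\mathbb E\cos(k\Theta_N)$. With an independent fair sign, $\pm(\alpha+\Theta_N)$ has density
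$$
\frac1{2\pi}\sum_{|k|\le2N}a_k\cos(k\alpha)\cos(k\theta)
$$
on the circle. The function $\cos(k\alpha)$ is a Chebyshev polynomial in $p$. By the Chebyshev recursion, the absolute values of its coefficients sum to at most $3^{|k|}$. The distribution of the stored value is therefore $\sum_{k=0}^{2N}p^k\lambda_k$, where the signed measures $\lambda_k$ do not depend on $p$ and
$$
\Lambda:=\sum_k|\lambda_k|([-1,1])\le(4N+1)3^{2N}\le e^{4N}.
$$

Run the subprocedure $2N$ times independently from the current memory, obtaining $X_1,\dots,X_{2N}$. Draw $(k,x)$ with distribution $|\lambda_k|(dx)/\Lambda$, store $x$, and multiply the weight by
$$
\Lambda\,\frac{d\lambda_k}{d|\lambda_k|}(x)\,X_1\cdots X_k.
$$
Then discard the records of these runs. Since $\mathbb E[X_1\cdots X_k]=p^k$, the weighted transition of the memory equals that of operation 4.

**Replacing operation 3.** At each publication, including those inside subprocedures, publish a uniform guess from $\{1,\dots,M\}$. Multiply the weight by $M$ if the guess equals the computed value, and by 0 otherwise. This also preserves the weighted transition.

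By induction over the operations, the weighted output distribution is $P_g$. The final weight has absolute value at most $e^b$. All public records, and hence all evaluation points, now depend only on a random seed $\zeta$ that is independent of $g$ and of the evaluation noise. After padding to $m$ evaluations, every Borel set $B$ satisfies
$$
P_g(B)=\mathbb E\,F_B\Big(\zeta,\big(g(z_i(\zeta))+\kappa V_i\big)_{i\le m}\Big),\qquad |F_B|\le e^b,
$$
where $F_B$ does not depend on $g$.

For $v,\hat v\in\mathbb R^{mn}$, the uniform distributions on $v+[-\kappa,\kappa]^{mn}$ and $\hat v+[-\kappa,\kappa]^{mn}$ are within $\sqrt{mn}\,\|v-\hat v\|/(2\kappa)$ in total variation. For each $\zeta$, apply this to an optimal coupling of the two $m$-point distributions. We obtain
$$
\mathrm{TV}(\mathbb EP_g,\mathbb EP_{\hat g})\le e^b\sqrt{mn}\,\varepsilon_m/\kappa.
$$
On the unit ball, $W_2^2\le4\,\mathrm{TV}$. Also, $W_2(\mu,\mathbb EP_g)\le\delta$ and $W_2(\hat\mu,\mathbb EP_{\hat g})\le\delta$. The triangle inequality gives Eq. (8). ∎

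## S3 Estimating means and integrals

### S3.1 Means

**Lemma S3.1.** Suppose that a subprocedure using operations 1–3 has cost $(Q,b)$ and output in $[-1,1]$ with mean $p$. For real $N>0$ and $K\ge1$, one can estimate $p$ with error $C/(N\sqrt K)$ at cost $CN(KQ,\,Kb+1)$. If $NK<1$, the estimate is zero. If $N\le1\le NK$, it is a sample average.

*Proof.* If $NK<1$, the estimate zero has error at most $1\le1/(N\sqrt K)$. If $N\le1\le NK$, the average of $\lceil NK\rceil$ samples has error at most $(NK)^{-1/2}\le1/(N\sqrt K)$.

For $N>1$, round $N$ and $K$ up to integers. Convert each output to a random sign $\xi$ with mean $p$. Put $a=K^{-1/2}$ and $Z=\exp(ia(\xi_1+\dots+\xi_K))$. Then
$$
\mathbb EZ=(\cos a+ip\sin a)^K.
$$
This number has modulus at least $\cos^Ka\ge1/2$ and argument $\varphi(p)=K\arctan(p\tan a)$. On $[-1,1]$, we have $\varphi'\asymp\sqrt K$.

Apply operation 4 to the real and imaginary parts of $Z$, obtaining $\hat Z$. The distance $d_1$ from $\arg\hat Z$ to $\varphi(p)$, modulo $2\pi$, is at most $C|\hat Z-\mathbb EZ|$. Thus $\mathbb Ed_1^2\le C/N^2$. Let $\bar p$ be the average of $NK$ further signs, and set $d_2=|\varphi(\bar p)-\varphi(p)|$. The fourth-moment bound for an average gives $\mathbb Ed_2^4\le C/N^2$.

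Let $\hat\varphi$ be the value of $\arg\hat Z$ nearest to $\varphi(\bar p)$. The distance $|\hat\varphi-\varphi(p)|$ equals $d_1$ when $d_1,d_2<\pi/2$, and it never exceeds $\pi+d_2$. It is therefore at most $C(d_1+d_2^2)$. Project $\hat\varphi$ onto $\varphi([-1,1])$ and apply $\varphi^{-1}$. This gives the stated error, and the cost follows from Definition 4.2. ∎

For vector outputs, we apply the lemma to each component.

### S3.2 Integrals along a private curve

Define the Picard map by $\Psi\gamma(t)=\int_0^tg(\gamma(v),v)\,dv$. Let
$$
\Gamma=\big\{\gamma\in W^{r+1,\infty}([0,1];\mathbb R^n):\gamma(0)=0,\ \|\gamma^{(k)}\|_\infty\le\Lambda_k\text{ for }1\le k\le r+1\big\}.
$$
We take $\Lambda_1=1$. By the chain rule, $\Lambda_2,\dots,\Lambda_{r+1}$ can be chosen successively so that $\Psi\Gamma\subset\Gamma$ for every $g\in\mathcal G_r$. The set $\Gamma$ is convex and compact in the uniform norm. It contains the solution $y$, which is a limit of Picard iterates. By [14], for $0<\rho\le1$ it contains a uniform $\rho$-net of cardinality at most $\exp(C\rho^{-1/(r+1)})$.

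For dyadic $h\le1$, let $g_h$ be the piecewise tensor-product interpolant of $g$ on the grid of mesh $h$ in $(y,t)$. We use degree $r-1$ in each variable and $r^{n+1}$ nodes per cell. Taylor's theorem gives $\|g-g_h\|_\infty\le Ch^r$. Noise in the evaluations changes an interpolated value by a centered term of size at most $C\kappa$.

In this subsection, $q,T\ge1$ are powers of two with $qT\le m$. We write
$$
\tau=1/T,\qquad\rho=\tau^{r+1},\qquad\sigma=\sigma(q,T):=R(qT,T),\qquad L=L(q).
$$
Doubling $q$ or $T$ decreases $\sigma$ by at most a constant factor. Moreover, $\kappa\le\sigma/m^2$.

**Lemma S3.2.** Let $\gamma\in\Gamma$ be private and $\gamma_0\in\Gamma$ be public, with $\|\gamma-\gamma_0\|_\infty\le\rho$. Let $J\subset[0,1]$ be a public interval of length at most $N\tau$, where $1\le N\le T$. Then $\int_Jg(\gamma(v),v)\,dv$ can be estimated with error $CL^2\sigma$ at cost $CN(q,1)$. If $N=1$, the same evaluations estimate the integral over $J\cap[0,t]$ for every $t$, each with this error.

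*Proof.* **Scales.** Put
$$
h_1=\Big(\frac{\rho^n}{qT}\Big)^{\frac1{n+1}},\qquad h_2=\rho q^{-1/n},\qquad\bar h=\max\Big\{\frac1{qT},h_1\Big\}.
$$
Then $h_2\le h_1\le\bar h\le\tau$. For $0<h\le\bar h$, define
$$
K_h=\max\{1,\ q\min(1,h/\rho)^n\},\qquad\sigma_h=\frac{\tau h^r}{\sqrt{K_h}},\qquad\theta_h=\frac1L\Big(\frac{\sigma_h}\sigma\Big)^{1/2}.
$$
The function $\sigma_h$ is continuous and piecewise a power of $h$. Its breakpoints are $h_2$ and $\rho$, and its successive exponents are $r$, $r-n/2$ and $r$. Its maximum on $(0,\bar h]$ is thus attained at $h_2$ or at $\bar h$. Since $K_{h_2}=1$ and $K_{\bar h}=\tau/\bar h$, these two values are
$$
\tau h_2^r\qquad\text{and}\qquad\tau^{1/2}\bar h^{\,r+1/2}.
$$
The first is the fourth term of $R(qT,T)$. The second is the larger of its second and third terms. Hence $\sigma_h\le\sigma$ and $\theta_h\le1$.

Along dyadic $h$, each piece is a geometric sequence. Only the middle piece can be constant. This happens when $n=2r$, and that piece has at most $C\log(2+q)$ terms. Summing over dyadic $h<\bar h$, we obtain
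$$
\sum_h\theta_h\le C,\qquad\sum_h\frac{\sigma_h}{\theta_h}\le CL^2\sigma,\qquad\theta_h\le(h/h_2)^{r/2}\ \text{ for }h<h_2. \tag{S1}
$$

**The coarse level.** Let $h_0$ be the smallest dyadic number with $h_0\ge\bar h$. Then
$$
g=g_{h_0}+\sum_{h<h_0}(g_h-g_{2h}).
$$
Since $\gamma_0$ is 1-Lipschitz, its tube of radius $\rho$ over $J$ meets at most
$$
C(1+|J|/h_0)\max(1,\rho/h_0)^n\le C(h_0+|J|)\,qT\le CqN
$$
cells of mesh $h_0$. Evaluate at all their nodes. This gives the integral of $g_{h_0}$ along $\gamma$ over every subinterval of $J$, with error $C\kappa$.

**The finer levels.** Put $\Delta_h(v)=(g_h-g_{2h})(\gamma(v),v)$, so that $\|\Delta_h\|_\infty\le Ch^r$. To sample it, draw a public time $U$ uniformly from $J$.

If $h\ge h_2$, evaluate at the nodes of all cells of mesh $h$ or $2h$ that meet the tube at time $U$. The cost is $(Cq/K_h,0)$.

If $h<h_2$, divide the cube of side $2\rho$ centered at $\gamma_0(U)$ into $\lceil h_2/h\rceil^n$ equal subcubes. Publish one that contains $\gamma(U)$. Its side is at most $2hq^{1/n}$, so $Cq$ evaluations cover all cells that meet it at time $U$. Here $K_h=1$, and the cost is $(Cq,\,n\log(2h_2/h))$.

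In both cases, we obtain an unbiased sample of $\Delta_h(U)$. Use the estimate zero on levels with $\theta_hNK_h<1$, which include all but finitely many levels. On the others, $\theta_h\ge1/m$. Hence $h^r\ge\sigma_h\ge\sigma/m^2\ge\kappa$, and the noisy samples are bounded by $Ch^r$. Rescale them and apply Lemma S3.1 with parameters $\theta_hN$ and $K_h$. On every level, the resulting error for $\int_J\Delta_h$ is at most
$$
\frac{C|J|h^r}{\theta_hN\sqrt{K_h}}\le\frac{C\sigma_h}{\theta_h}.
$$
The cost is at most $C\theta_hN\big(q,\,1+\log^+(h_2/h)\big)$. Eq. (S1) now bounds the total error and cost.

If $N=1$, every level uses either zero or a sample average. Multiplying each sample by $\mathbf 1_{\{U\le t\}}$ proves the last assertion. ∎

**Lemma S3.3.** Let $\gamma\in\Gamma$ be private, and let $d\ge0$ be an integer with $2^d\le T$. After a preparation of cost $C(d+1)T(q,1)$, one can estimate $\Psi\gamma(t)$ at any public time $t$ with error $C(d+1)L^2\sigma$, including the error of the preparation. Each such call costs $C2^{-d}T(q,1)$. If $2^d=T$, the preparation alone provides these estimates for all $t$.

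*Proof.* Publish an element $\gamma_0$ of the $\rho$-net within $\rho$ of $\gamma$, at cost $(0,CT)$. Apply Lemma S3.2 to every dyadic interval of length $2^{-i}$, for $0\le i\le d$, with $N=T2^{-i}$.

The interval $[0,t]$ splits into at most $d+1$ prepared intervals and a remainder shorter than $2^{-d}$. Estimate the remainder by a new call to Lemma S3.2 with $N=T2^{-d}$, and add the estimates. If $2^d=T$, the last assertion of that lemma already covers the remainder. ∎

## S4 Proof of the upper bound

### Proof of Proposition 4.4

Write $\delta=L(q)^2\sigma(q,T)$. We first approximate the whole trajectory, losing a power of $\log T$. We then remove this loss at the final time.

**Step 1: an approximate trajectory.** Let $T'$ be the largest power of two not exceeding $T/\log_2T$. Let $(q_i,T_i)$ run through
$$
(1,1),(2,1),(4,1),\dots,(q,1),(q,2),(q,4),\dots,(q,T').
$$
On the Hilbert space $H=L^2([0,1],e^{-2\lambda t}dt;\mathbb R^n)$, the map $\Psi$ has Lipschitz constant at most $(2\lambda)^{-1/2}$. This follows by integrating
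$$\|\Psi\gamma(t)-\Psi\bar\gamma(t)\|^2\le\int_0^t\|\gamma-\bar\gamma\|^2.$$

Start from $\gamma^{(0)}=0$. At stage $i$, estimate $\Psi\gamma^{(i-1)}$ by Lemma S3.3 with parameters $(q_i,T_i)$ and $2^d=T_i$. Let $\gamma^{(i)}$ be the projection of this estimate onto $\Gamma$ in $H$. Projection does not increase the distance to $y$. Therefore $a_i=(\mathbb E\|\gamma^{(i)}-y\|_H^2)^{1/2}$ satisfies
$$
a_i\le(2\lambda)^{-1/2}a_{i-1}+C\,L(q)^2(\log T)\,\sigma(q_i,T_i).
$$
Consecutive values of $\sigma(q_i,T_i)$ have bounded ratio. Also, $a_0\le1$ and $\sigma(1,1)=4$. For a sufficiently large constant $\lambda$, induction gives $a_i\le CL(q)^2(\log T)\sigma(q_i,T_i)$. The last curve $\tilde\gamma$ thus satisfies
$$
\Big(\mathbb E\int_0^1\|\tilde\gamma-y\|^2\Big)^{1/2}\le C\delta(\log T)^{C}. \tag{S2}
$$
The stages with $T_i=1$ cost $C(q,1+\log q)$ in total. The others cost $CT'\log(2T')(q,1)\le CT(q,1)$.

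**Step 2: preparing the correction.** Choose an integer $k_0\ge1$ of order $\log\log T$ such that the right side of Eq. (S2) is at most $C2^{k_0}\delta$. For large $T_0$, we have
$$
2^{7k_0+1}(k_0+1)^3\log T\le T. \tag{S3}
$$
For $0\le k<k_0$, prepare Lemma S3.3 for $\tilde\gamma$ with $d=7k$, replacing $T$ by the largest power of two not exceeding $T/(k+1)^3$. Eq. (S3) permits these choices, and the preparations cost $CT(q,1)$ in total. They provide estimates $I_k(t)$ of $\Psi\tilde\gamma(t)$ with error at most $C(k+1)^C\delta\le C2^k\delta$. One call to $I_k$ costs $C2^{-7k}T(q,1)$.

We also need an approximation $G(x,t)$ of $g(x,t)$, where $t$ is public and $x$ is a private point of the unit ball. Publish a grid cube of side $T^{-r-3}$ containing $x$, and interpolate throughout that cube with mesh $h\asymp T^{-r-3}q^{-1/n}$. The cost is $C(q,\log T)$. In the notation of Lemma S3.2, $h\asymp\tau^2h_2$, so
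$$
\|G(x,t)-g(x,t)\|\le C(h^r+\kappa)\le C\delta/T. \tag{S4}
$$

**Step 3: the multilevel Picard correction.** Let $\Pi$ denote projection onto the unit ball, and set $Y_{k_0}(t)=\tilde\gamma(t)$. For $k<k_0$ and public $t$, define recursively
$$
Y_k(t)=\Pi\Bigg(I_k(t)+\sum_{j=k+1}^{k_0-1}\frac{t}{16^{j-k}}\sum_{i=1}^{16^{j-k}}\Big[G\big(Y_j(U_{ji}),U_{ji}\big)-G\big(Y_{j+1}(U_{ji}),U_{ji}\big)\Big]\Bigg). \tag{S5}
$$
The times $U_{ji}$ are public and uniform on $[0,t]$, and every call uses fresh randomness. The procedure outputs $Y_0(1)$.

To bound the error, put
$$
e_k(t)=\big(\mathbb E\|Y_k(t)-y(t)\|^2\big)^{1/2},\qquad f_k(t)=\Big(\int_0^te_k(v)^2\,dv\Big)^{1/2}.
$$
By Eq. (S4), replacing the displayed occurrences of $G$ in Eq. (S5) by $g$ changes the sum by at most $Ck_0\delta/T\le C\delta$. Let $\mathcal F$ be the memory after Step 2. Given $\mathcal F$, the summands are independent, and the mean of the resulting sum telescopes to
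$$
\int_0^t\mathbb E\big[g(Y_{k+1}(v),v)\mid\mathcal F\big]\,dv-\Psi\tilde\gamma(t).
$$
Since $g$ is 1-Lipschitz, the centered $j$th average has $L^2$ norm at most $4^{k-j}(f_j(t)+f_{j+1}(t))$. Using $y=\Psi y$ and $\|y(t)\|\le1$, we conclude that
$$
e_k(t)\le C_*2^k\delta+f_{k+1}(t)+\sum_{j=k+1}^{k_0-1}4^{k-j}\big(f_j(t)+f_{j+1}(t)\big). \tag{S6}
$$
Enlarge $C_*$ so that $f_{k_0}(1)\le C_*2^{k_0}\delta$, as Eq. (S2) allows.

We claim that $f_k(t)\le C_*2^k\delta e^{18t}$ for all $k$. If this holds for the indices larger than $k$, then Eq. (S6) gives
$$
e_k(t)\le\Big(1+2+3\sum_{i\ge1}2^{-i}\Big)C_*2^k\delta e^{18t}=6C_*2^k\delta e^{18t}.
$$
Integrating the square proves the claim for $k$. In particular, $e_0(1)\le C\delta$.

Finally, we bound the cost of one call to $Y_k$ by $c_k(q,1)$, where $c_{k_0}=0$. By Eq. (S3), there is a constant $C'$ for which we can take
$$
c_k=C'2^{-7k}T+\sum_{j=k+1}^{k_0-1}16^{j-k}\big(c_j+c_{j+1}+C'2^{-7j}T\big).
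$$
Since $\sum_{i\ge1}(16/2^7)^i=1/7$, downward induction gives $c_k\le2C'2^{-7k}T$. Step 3 therefore costs $CT(q,1)$. ∎

### Proof of Theorem 2.2(b)

We may assume that $m$ is large, because $W_2(\mu,\hat\mu)\le2$ and $R(m,s)\ge m^{-r-1}$. Put $s'=\min(s,m)$. Let $T$ and $q$ be the largest powers of two not exceeding $c_1s'$ and $m/s'$, respectively.

For small $c_1$ and large $A$ and $m$, we have $T\ge T_0$, and the procedure of Proposition 4.4 costs at most $(m,s/2)$. Since $qT\asymp m$, $T\asymp s'$ and $R(m,m)\le4m^{-r-1}$, its error is at most $CL(m/s)^2R(m,s)$. Proposition 4.3 then gives
$$
W_2(\mu,\hat\mu)\le CL(m/s)^2R(m,s)+2\big(\sqrt{mn}\,m^{r+3}e^{-s/2}\big)^{1/2}.
$$
For large $A$, the last term is at most $m^{-r-1}\le R(m,s)$. This completes the proof of Theorem 2.2. ∎
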